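# Near-parametric minimax forecasting in short-memory partially functional autoregressions with convolution kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax one-step forecast rate in the partially functional autoregressive (pFAR) model, where lagged curves act through convolution kernels on an interval. Suppose that $q$ lags and $s$ scalar covariates are active, the latter lying in $g$ of $M$ groups of size $b$. For sub-Gaussian linear processes with bounded innovation variance and polynomially bounded size, the minimax excess mean squared error is of order
$$\{q\log n+s\log(egb/s)+g\log(eM/g)\}/n,$$
provided that the sample size $n$ exceeds a constant multiple of the numerator times the memory length times $\log^3 n$. No smoothness, eigenvalue decay or restricted eigenvalue condition is needed. The proof rests on a deterministic leverage inequality for truncated convolutions. The term $q\log n$ is a boundary effect: for circular convolution, a fixed number of lags costs only $O(1/n)$. On the unit square, in contrast, the minimax error is at least of order $n^{-3/4}$.

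**Keywords:** Functional time series; Hankel operator; Minimax prediction; Two-layer sparsity; Wiener–Hopf operator.

## 1 Introduction

Daily curves of energy demand, prices and pollution are serially dependent, and they often come with many scalar measurements. Forecasting the next curve requires learning an operator between infinite-dimensional spaces. This is usually treated as a nonparametric problem, whose difficulty is set by the smoothness of the operator and the spectrum of the curves.

For the functional autoregressive model of Bosq (2000), Mas and Roche (2026) obtained minimax prediction rates. These are polynomially slower than $1/n$ when the covariance eigenvalues decay polynomially; see also Zhao (2026) for Tikhonov estimation. With covariates of mixed type, Wang et al. (2020) found a phase transition between a sparse and a nonparametric rate, and Fang et al. (2020) developed finite sample theory for dependent data.

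Convolution is a natural structure to impose on the operator. Liu et al. (2016) proposed the convolutional autoregressive model and derived spline estimation rates for smooth kernels and Ornstein–Uhlenbeck noise. Chen and Li (2017) used Fourier sieves. Chen, Koch and Xu (2019) added high-dimensional scalar covariates under two-layer sparsity, which gives the pFAR model. Under a restricted eigenvalue assumption they bounded the in-sample error by a quantity of order $n^{\varrho-1}$, where $\varrho\in(0,1)$ governs the growth of the sieve. For independent data on a compact Abelian group, Magnani et al. (2025) obtained ridge prediction rates under source and decay conditions. Their rate is $n^{-1/2}$ when these conditions are at their weakest.

Our question is how well the pFAR model can be forecast out of sample when the kernels are merely square-integrable and the covariances are arbitrary. We show that an entire kernel costs no more than $O(\log n)$ scalar parameters, and that an entire coefficient curve costs no more than $O(1)$.

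The paper makes four contributions.

1. We prove a leverage inequality for convolution on an interval that holds for every design. Standard ridge analysis bounds the trace of the hat operator (Caponnetto and De Vito 2007), which can be polynomially large here. We bound the operator norm of its partial trace by a logarithm.
2. We derive an out-of-sample bound for short-memory sub-Gaussian linear processes. The forecast uses a fixed, vanishing ridge penalty and forward-looking selection. Unlike Magnani et al. (2025), we require the noise covariance not to depend on the regressors.
3. We prove a matching lower bound under two-layer sparsity. It already holds for very smooth kernels, so smoothness does not improve the worst-case rate.
4. We give an oracle inequality for the case where the model is false, and we show that the near-parametric rate fails on a two-dimensional domain.

Section 2 describes the model and the forecast. Section 3 states the results, and Section 4 concludes. All proofs are in the supplementary material that follows.

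## 2 Regularized pFAR model

### 2.1 The pFAR model

Let $\mathcal H=L^2[0,1]$, and extend all functions by zero outside their domains. We observe curves $Y_t\in\mathcal H$ and covariates $z_t\in\mathbb R^d$ for $1-p\le t\le n$, where $p\ge1$ and
$$
Y_t(\tau)=\sum_{j=1}^p\int_0^1\beta_j(\tau-u)Y_{t-j}(u)\,du+\sum_{\ell=1}^d\gamma_\ell(\tau)z_{t-1,\ell}+\varepsilon_t(\tau),\qquad \tau\in[0,1]. \tag{1}
$$
The parameter is $\theta=(\beta,\gamma)\in L^2[-1,1]^p\times\mathcal H^d$. The innovation has covariance operator $\Sigma$, and $\sigma^2=\operatorname{tr}\Sigma$.

With $U_t=(Y_{t-1},\dots,Y_{t-p},z_{t-1})$, we write (1) as $Y_t=A(U_t)\theta+\varepsilon_t$. The operator $A(U)$ is linear in $U$, and Young's inequality gives $\|A(U)\|\le\|U\|$. A forecast $\hat Y$ of $Y_{n+1}$ is judged by its excess error
$$
\mathcal E(\hat Y)=E\|\hat Y-A(U_{n+1})\theta\|^2 .
$$

### 2.2 Ordinary and circular convolution

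If each kernel is 1-periodic, and is identified with an element of $\mathcal H$, then (1) separates across Fourier frequencies. We call this the *circular* model. It underlies the Fourier recursion of Chen, Koch and Xu (2019).

The circular model treats the end of a curve as adjacent to its own beginning. Without periodicity, as in Liu et al. (2016), the operators in (1) are truncated Wiener–Hopf operators. They do not commute, and no basis diagonalizes them. We call this the *ordinary* model, and we mean it unless we say otherwise.

### 2.3 Estimation and forward-looking selection

Put $m=\lfloor n/4\rfloor$. The training period is $T_1=\{1,\dots,m\}$ and the validation period is $T_2=\{2m+1,\dots,3m\}$.

A *pattern* $I$ is a set of lags and scalar covariates with at most $n$ elements in total. Let $\Theta_I$ be the space of parameters that vanish outside $I$, and define
$$
\hat\theta_I=\arg\min_{\vartheta\in\Theta_I}\Big\{\frac1m\sum_{t\in T_1}\|Y_t-A(U_t)\vartheta\|^2+\lambda\|\vartheta\|^2\Big\},\qquad \lambda=n^{-3}. \tag{2}
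$$
There is no sieve dimension to choose.

Let $\mathcal L$ be a finite list of patterns, with weights $\pi_I>0$ whose sum is at most one. For a constant $\nu>0$, set
$$
\hat I=\arg\min_{I\in\mathcal L}\Big\{\sum_{t\in T_2}\|Y_t-A(U_t)\hat\theta_I\|^2+4\nu^2\log\frac1{\pi_I}\Big\},\qquad \hat Y=A(U_{n+1})\hat\theta_{\hat I}. \tag{3}
$$
With equal weights, $\nu$ plays no role, and (3) is a squared error version of the forward-looking criterion of Chen, Koch and Xu (2019).

## 3 Theoretical Properties

We begin with the deterministic inequality on which the upper bounds rest.

**Theorem 3.1.** *Let $V_i=(x_{i1},\dots,x_{iq},\zeta_i)\in\mathcal H^q\times\mathbb R^s$ be a finite or square-summable family. Put $A_i=A(V_i)$ and $v=\sum_{i,j}\|x_{ij}\|^2$. For an absolute constant $C$ and every $\lambda>0$,*
$$
\sum_i A_i\Big(\sum_kA_k^*A_k+\lambda\Big)^{-1}A_i^*\ \preceq\ \{s+Cq\log(2+v/\lambda)\}\,\mathrm{Id}_{\mathcal H}. \tag{4}
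$$
*In the circular model the factor in braces can be replaced by $s+q$.*

Consider first a fixed design $Y_i=A_i\theta+\varepsilon_i$, $i\le N$, with centered, mutually uncorrelated errors of common covariance $\Sigma$. Let $\tilde\theta$ minimize $\sum_i\|Y_i-A_i\vartheta\|^2+\lambda\|\vartheta\|^2$. Its hat operator satisfies $0\preceq H\preceq\mathrm{Id}$, and the left side of (4) is $\sum_iH_{ii}$. The variance of the fit is therefore at most $\operatorname{tr}(\Sigma\sum_iH_{ii})$, while the squared bias is at most $\lambda\|\theta\|^2$. Hence, for arbitrary input curves,
$$
\sum_{i=1}^NE\|A_i(\tilde\theta-\theta)\|^2\le\lambda\|\theta\|^2+\sigma^2\{s+Cq\log(2+v/\lambda)\}.
$$

For time series we impose three conditions.

**C1.** The sequences $\xi_t=(\xi_{t,i})_{i\ge1}$ are IID over $t\in\mathbb Z$. Their entries are independent, with mean zero, unit variance and $Ee^{u\xi_{t,i}}\le e^{\varsigma^2u^2/2}$ for all real $u$. Moreover,
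$$(Y_t,z_t)=\sum_{h\ge0}\sum_{i\ge1}\xi_{t-h,i}\Psi_{h,i}$$
with deterministic square-summable $\Psi_{h,i}\in\mathcal H\times\mathbb R^d$. The innovation $\varepsilon_t$ is the $h=0$ term of $Y_t$.

**C2.** $E\|Y_t\|^2\le n$, $\max_\ell Ez_{t\ell}^2\le n$ and $\|\theta\|^2\le n$.

**C3.** For an integer $K\ge1$, the approximation $U_t^K=E(U_t\mid\xi_{t-1},\dots,\xi_{t-K})$ satisfies $E\|U_t-U_t^K\|^2\le n^{-24}$.

These conditions allow singular covariances, collinear covariates and feedback from $Y$ to $z$. Condition C3 is an approximability condition in the spirit of Hörmann and Kokoszka (2010), and we call $K$ the memory length. For example, suppose that $\sum_j\|\beta_j\|\le\rho<1$ and that the moving average coefficients of $z_t$ decay geometrically. Iterating (1) then gives $K=O(p\log(n+p+d))$.

From now on $n\ge3$, and the positive constants $c,C,C_0,C_1$ depend only on $\varsigma$. For a pattern with $q$ lags and $s$ scalar covariates, put
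$$
D=s+(q+1)\log n,\qquad D_0=\begin{cases}s+q\log n&\text{in the ordinary model,}\\ s+q&\text{in the circular model.}\end{cases}
$$

**Theorem 3.2.** *Assume (1) and C1–C3. Suppose that $\theta\in\Theta_{I_0}$ for a pattern $I_0\in\mathcal L$ with $q$ lags and $s$ scalar covariates. If $\nu^2\ge\varsigma^2\|\Sigma\|$ and $n\ge C_0K(D\log^3n+\log|\mathcal L|)$, then the forecast (3) satisfies*
$$
\mathcal E(\hat Y)\le C\,\frac{\sigma^2D_0+\nu^2\log(1/\pi_{I_0})}{n}+\frac C{n^2}.
$$

In particular, consider a fixed process satisfying (1) and C1 with geometrically decaying coefficients $\Psi_{h,i}$. Fitting the full model gives excess error $O(\log n/n)$, however rough the kernels and curves are. In the circular model the error is $O(1/n)$.

We next show that the bound is sharp. Let the $d=Mb$ scalar covariates form $M$ groups of size $b$. Let $\mathcal C$ be the class of processes that satisfy (1), C1–C3 and $\sigma^2\le1$, and that have at most $q$ nonzero kernels and at most $s$ nonzero curves $\gamma_\ell$, the latter lying in at most $g$ groups. Put
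$$
r_n=q\log n+s\log(egb/s)+g\log(eM/g).
$$

**Theorem 3.3.** *Let $1\le q\le p$, $1\le g\le M$, $g\le s\le gb$ and $K\ge2p$. If $n\ge C_1Kr_n\log^3n$, then*
$$
c\,\frac{r_n}{n}\le\inf_{\hat Y}\sup_{\mathcal C}\mathcal E(\hat Y)\le C\,\frac{r_n}{n},
$$
*where the infimum is over all forecasts. The upper bound is attained by (3), with a list and weights that do not depend on $(q,s,g)$. When $d=0$, the same statement holds with $r_n=q\log n$.*

*The lower bound uses only Gaussian processes whose kernels are infinitely differentiable and tend to zero in every $C^l$ norm as $n\to\infty$.*

Thus, for large $n$, restricting each kernel to a fixed Sobolev or Hölder ball centered at zero leaves the minimax rate unchanged. The supremum includes the innovation covariance, and the covariance used in the lower bound depends on $n$.

A convolution model is rarely exactly true. The next result does not assume (1). For deterministic $\vartheta$, write $\mathrm{MSE}(\vartheta)=E\|Y_t-A(U_t)\vartheta\|^2$.

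**Theorem 3.4.** *Assume C1–C3, omitting the references to $\varepsilon_t$ and $\theta$. For any pattern $I$ with $n\ge C_0KD\log^3n$,*
$$
E\,\mathrm{MSE}(\hat\theta_I)\le\Big(1+\frac{CKD}{n}\Big)\min_{\vartheta\in\Theta_I}\big\{\mathrm{MSE}(\vartheta)+n^{-3}\|\vartheta\|^2\big\}+\frac C{n^2}.
$$

Finally, translation invariance alone does not explain these rates.

**Theorem 3.5.** *Consider (1) on $[0,1]^2$, with $p=1$, $d=0$ and $\beta\in L^2([-1,1]^2)$. For all large $n$, the minimax excess error over Gaussian processes satisfying C1–C3 with $K=2$, $\|\beta\|\le1/2$ and $\sigma^2\le1$ is at least $cn^{-3/4}$.*

## 4 Conclusion

Under C1–C3 and the stated sample size conditions, forecasting in the pFAR model is a nearly parametric problem. In the worst case, each active kernel costs $\log n/n$, each active coefficient curve costs $1/n$, and finding the active covariates adds the usual two-layer sparsity term.

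The results concern forecasts, and the kernels themselves need not be identifiable under our conditions. The selection step (3) searches through a list, and we do not claim the same guarantee for the sparse group LASSO. The exact rate on the square remains open.

## SUPPLEMENTARY MATERIAL

### A. Proof of Theorem 3.1

Let $P_+$ be the orthogonal projection onto the Hardy space $H^2$ of the unit circle, and put $P_-=\mathrm{Id}-P_+$. Let $k_z$, $|z|<1$, be the normalized reproducing kernels. We use two classical results.

* **Spectral factorization** (Wiener and Masani 1957). A measurable $N\times N$ matrix function $W$ with $\mathrm{Id}\preceq W\preceq a\,\mathrm{Id}$, $a<\infty$, can be written as $W=F^*F$, where $F$ and $F^{-1}$ are bounded and analytic in the disc.
* **Reproducing kernel thesis** (Bonsall 1984; Treil 2012, Theorem 1.1). Let $\varphi$ be square-integrable with values in a Hilbert space. The Hankel operator $f\mapsto P_-(\varphi f)$ on scalar $H^2$ has norm at most $2\sqrt e\,\sup_z\|P_-(\varphi k_z)\|$.

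Write $\mathcal F$ for the unitary Fourier transform on $\mathbb R$, and $e_1,\dots,e_N$ for the standard basis of $\mathbb C^N$. The first lemma treats a half-line.

**Lemma A.1.** *Let $\Pi(\omega)$, $\omega\in\mathbb R$, be measurable orthogonal projections on $\mathbb C^N$ of rank at most $q$. Let $\Lambda>0$ and $f\in L^2(a,\infty)$. There are $g_1,\dots,g_N\in L^2((a,\infty);\mathbb C^N)$ such that*
$$
\sum_{i=1}^N\big\{\|g_i\|^2+\Lambda\|\Pi\mathcal F(fe_i-g_i)\|^2\big\}\le q\{1+4e\log(1+\Lambda)\}\|f\|^2 .
$$

*Proof.* Translation multiplies Fourier transforms by a unimodular scalar, so we may take $a=0$. The Paley–Wiener theorem and the Cayley transform identify $\mathcal FL^2(0,\infty)$ unitarily with $H^2$, and they carry multiplication operators to multiplication operators. We therefore work on the circle, with $f\in H^2$.

Factor $\mathrm{Id}+\Lambda\Pi=F^*F$ and put $G=F^{-1}$, so that $GG^*=(\mathrm{Id}+\Lambda\Pi)^{-1}$. Define $h_i=GP_+(G^*fe_i)$ and $g_i=fe_i-h_i$. Both are in $H^2(\mathbb C^N)$. Since
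$$\langle fe_i,h_i\rangle=\|P_+(G^*fe_i)\|^2=\|Fh_i\|^2=\|h_i\|^2+\Lambda\|\Pi h_i\|^2,$$
we have $\|g_i\|^2+\Lambda\|\Pi h_i\|^2=\|f\|^2-\|P_+(G^*fe_i)\|^2$. The sum over $i$ equals
$$
\int|f|^2\operatorname{tr}(\mathrm{Id}-GG^*)+\|P_-(G^*f)\|^2, \tag{5}
$$
where matrices carry the Hilbert–Schmidt norm. The first term is at most $q\|f\|^2$.

For the second term, note that $P_+(G^*k_z)=G(z)^*k_z$ and that $\|G\|_{HS}^2\le N$ on the circle. Apply $1-x\le-\log x$ to the squared singular values of $G(z)$, and then apply the maximum principle to $\det F$. This gives
$$
\|P_-(G^*k_z)\|^2\le N-\|G(z)\|_{HS}^2\le\log|\det F(z)|^2\le q\log(1+\Lambda).
$$
By the reproducing kernel thesis, the second term of (5) is at most $4eq\log(1+\Lambda)\|f\|^2$. ∎

We pass to the interval by exponential weighting, which preserves the convolution structure.

**Lemma A.2.** *Fix $x_{ij}\in\mathcal H$ for $i\le N$ and $j\le q$. Let $u\in\mathcal H$ and $0<\delta\le1/2$. There are numbers $\ell_i\ge0$ with $\sum_i\ell_i\le Cq\log(1/\delta)\|u\|^2$ and the following property. For every $\beta\in L^2[-1,1]^q$, the vector $y$ of full convolutions $y_i=\sum_j\beta_j*x_{ij}$ satisfies*
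$$
\langle u,y_i\rangle^2\le\ell_i\big(\|y\|_{L^2[0,1]}^2+\delta\|y\|^2_{L^2(\mathbb R)}\big),\qquad i\le N.
$$

*Proof.* Split $u$ at $1/2$. The reflection $\tau\mapsto1-\tau$ preserves the form of $y$, so it suffices to treat $u$ supported in $[0,1/2]$.

Put $\kappa=2\lceil\log(1/\delta)\rceil$ and $\Lambda=e^{4\kappa}$. For integers $0\le r<\kappa/2$, define
$$
a_r=r/\kappa,\qquad u_r=u\,1_{[a_r,a_r+1/\kappa)},\qquad w_r(\tau)=e^{-\kappa(\tau-a_r)},\qquad f_r=u_r/w_r .
$$
Then $\|f_r\|\le e\|u_r\|$.

Let $\Pi(\omega)$ project onto the range of the $N\times q$ matrix with entries $\mathcal F(e^{-\kappa\cdot}x_{ij})(\omega)$. Because $e^{-\kappa\cdot}(\beta*x)=(e^{-\kappa\cdot}\beta)*(e^{-\kappa\cdot}x)$, we have $\Pi\mathcal F(w_ry)=\mathcal F(w_ry)$ for every $\beta$.

Apply Lemma A.1 to $f_r$ on $(a_r,\infty)$. It yields functions $g_{ri}$, not depending on $\beta$, for which the numbers
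$$
c_{ri}^2=\|g_{ri}\|^2+\Lambda\|\Pi\mathcal F(f_re_i-g_{ri})\|^2
$$
satisfy $\sum_{r,i}c_{ri}^2\le Cq\kappa\|u\|^2$. Now decompose
$$
\langle y_i,u_r\rangle=\langle y,w_rg_{ri}\rangle_{L^2[0,1]}+\langle y,w_rg_{ri}\rangle_{L^2(1,\infty)}+\langle w_ry,\,f_re_i-g_{ri}\rangle_{L^2(\mathbb R)} . \tag{6}
$$

On $(1,\infty)$ we have $w_r\le e^{-\kappa/2}$. On $[-1,2]$, which contains the support of $y$, we have $w_r\le e^{3\kappa/2}=\Lambda^{1/2}e^{-\kappa/2}$. Inserting $\Pi$ into the third term, we see that the last two terms of (6) are together at most $\sqrt2e^{-\kappa/2}c_{ri}\|y\|_{L^2(\mathbb R)}$ in absolute value. Since $\kappa e^{-\kappa}\le e^{-\kappa/2}\le\delta$, their sum over $r$ is at most
$$\Big(\delta\sum_rc_{ri}^2\Big)^{1/2}\|y\|_{L^2(\mathbb R)}.$$

For the first term of (6), recall that $g_{ri}$ vanishes to the left of $a_r$. Also, $\sum_{r:a_r\le\tau}w_r(\tau)^2\le(1-e^{-2})^{-1}\le2$ for every $\tau$. The pointwise Cauchy–Schwarz inequality gives $\|\sum_rw_rg_{ri}\|^2\le2\sum_rc_{ri}^2$.

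Summing (6) over $r$ proves the claim with $\ell_i=3\sum_rc_{ri}^2$. ∎

*Proof of Theorem 3.1.* The quadratic form of the left side of (4) at $u\in\mathcal H$ is
$$
\sum_i\ \sup_{\theta\ne0}\frac{\langle u,A_i\theta\rangle^2}{\sum_k\|A_k\theta\|^2+\lambda\|\theta\|^2}. \tag{7}
$$
Dropping terms from the denominator can only increase each ratio. It therefore suffices to treat a finite family, indexed by $i\le N$.

Put $\mu=(A_i\theta)_{i\le N}$, and let $y$ be as in Lemma A.2. Let $Q$ project $\mathbb R^N$ orthogonally onto the column space of the matrix $(\zeta_{i\ell})$, so that $\operatorname{tr}Q\le s$. On $[0,1]$, the vector $(\mathrm{Id}-Q)\mu$ equals $y'=(\mathrm{Id}-Q)y$. The latter is the vector of convolutions associated with the inputs $(\mathrm{Id}-Q)x$.

Apply Lemma A.2 to these inputs with $\delta=(2+v/\lambda)^{-1}$. As $\|(Q\mu)_i\|^2\le Q_{ii}\|Q\mu\|^2$, we obtain
$$
\langle u,\mu_i\rangle^2\le(Q_{ii}\|u\|^2+\ell_i)\big(\|\mu\|^2+\delta\|y'\|_{L^2(\mathbb R)}^2\big).
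$$
By Young's inequality, $\delta\|y'\|_{L^2(\mathbb R)}^2\le\delta v\|\theta\|^2\le\lambda\|\theta\|^2$. Substitution in (7) proves (4).

In the circular model, the $k$th Fourier coefficient of $\mu$ lies in the range of an orthogonal projection $\Pi_k$ of rank at most $q+s$ that does not depend on $\theta$. Hence $\langle u,\mu_i\rangle^2\le\|\mu\|^2\sum_k|\hat u_k|^2(\Pi_k)_{ii}$. Summing over $i$ gives the factor $q+s$. ∎

### B. Ridge estimation with dependent regressors

Fix a pattern $I$ with $n\ge C_0KD\log^3n$. Taking $C_0$ large ensures that $n$ is large and that $K\le m$. Let $A_t$ be the restriction of $A(U_t)$ to $\Theta_I$.

In Sections B and C, $\|\cdot\|_{L^r}$ is the $r$th moment norm of a random element. We repeatedly use the Marcinkiewicz–Zygmund inequality: for independent centered variables $\zeta_a$, vectors $v_a$ in a Hilbert space and $2\le r\le8$,
$$
\Big\|\sum_a\zeta_av_a\Big\|_{L^r}\le C\sup_a\|\zeta_a\|_{L^r}\Big(\sum_a\|v_a\|^2\Big)^{1/2}. \tag{8}
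$$

**Truncation.** Truncate each $\xi_{t,i}$ at a large multiple of $\sqrt{\log n}$, and then center and standardize it. The resulting variable satisfies $|\bar\xi_{t,i}|\le C\sqrt{\log n}$ and $\|\xi_{t,i}-\bar\xi_{t,i}\|_{L^8}\le n^{-13}$.

Define $\bar A_t$ like $A_t$, but using $U_t^K$ with $\bar\xi$ in place of $\xi$. By C2, C3 and (8),
$$
\|A_t\|_{L^8}+\|\bar A_t\|_{L^8}\le Cn,\qquad\|A_t-\bar A_t\|_{L^8}\le Cn^{-12}. \tag{9}
$$
Put
$$
\Gamma=E\bar A_t^*\bar A_t+\lambda,\qquad X_t=\bar A_t\Gamma^{-1/2},\qquad Z_t=X_t^*X_t-EX_t^*X_t,\qquad Z=\frac1m\sum_{t\in T_1}Z_t .
$$
Then $X_t=\sum_a\bar\xi_aB_a$, where the operators $B_a$ are deterministic and $a$ runs over $W_t=\{(t',i):t-K\le t'<t\}$. Apply Theorem 3.1 to the moving average coefficients of $U_t^K$ in the pattern $I$. For these, $v\le n^2$. Together with the definition of $\Gamma$, this gives
$$
\sum_aB_a^*B_a\preceq\mathrm{Id},\qquad\sum_aB_aB_a^*\preceq CD_0\,\mathrm{Id}. \tag{10}
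$$

Let $\mathcal P_k$ be the closed span in $L^2$ of the Hilbert space valued functions of at most $k$ of the variables $\xi_a$. The next argument is a version of the row and column estimates used for noncommutative Khintchine inequalities; see Buchholz (2001).

**Lemma B.1.** *(i) Multiplication by $X_t$ or $X_t^*$ maps $\mathcal P_k$ into $\mathcal P_{k+1}$, with norm at most $C(k+1)\sqrt D$.*

*(ii) For $k\ge1$, multiplication by $Z$ maps $\mathcal P_k$ into $\mathcal P_{k+2}$, with norm at most $C\{k^3KD/n+(kKD/n)^{1/2}\}$.*

*Proof.* In this proof, norms and inner products of random vectors are those of $L^2$. For an index set $W$, let $E_W$ integrate out the variables in $W$, and put $Q_W=\mathrm{Id}-E_W$. Both are orthogonal projections that preserve $\mathcal P_k$.

In the Hoeffding decomposition, $Q_W$ keeps exactly the components that involve a variable in $W$. Hence, if each index belongs to at most $K'$ sets of a family,
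$$
\sum_W\|Q_W\varphi\|^2\le kK'\|\varphi\|^2,\qquad\varphi\in\mathcal P_k. \tag{11}
$$
If a centered random operator $T$ depends only on the variables in $W$, then $E_WTE_W=0$. Therefore
$$
\langle T\varphi,\psi\rangle=\langle TQ_W\varphi,Q_W\psi\rangle+\langle TE_W\varphi,Q_W\psi\rangle+\langle Q_W\varphi,T^*E_W\psi\rangle. \tag{12}
$$

(i) Use (12) with $T=\bar\xi_aB_a$ and $W=\{a\}$. We have $\|T\|\le C\sqrt{\log n}$ almost surely, $\|TE_W\varphi\|\le\|B_a\varphi\|$ and $\|T^*E_W\psi\|\le\|B_a^*\psi\|$. Sum over $a$, and apply Cauchy–Schwarz, (10) and (11) with $K'=1$. For $\varphi,\psi\in\mathcal P_{k+1}$, this gives
$$|\langle X_t\varphi,\psi\rangle|\le C(k+1)\sqrt D\,\|\varphi\|\|\psi\|.$$
This proves (i) when the series for $X_t$ is finite. In general, the partial sums applied to $\varphi$ are bounded in $L^2$ and converge in probability. They therefore converge weakly in $L^2$, and (i) passes to the limit.

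(ii) By (i), $Z_t$ maps $\mathcal P_k$ into $\mathcal P_{k+2}$ with norm at most $Ck^2D$. For a deterministic vector $x$, we have $X_tx\in\mathcal P_1$ and $\|X_tx\|\le\|x\|$. So (i) gives the better bound $\|Z_tx\|\le C\sqrt D\|x\|$.

Since $E_{W_t}\varphi$ is independent of $Z_t$, it follows that $\|Z_tE_{W_t}\varphi\|\le C\sqrt D\|\varphi\|$. Sum (12) over $t\in T_1$, with $T=Z_t$ and $W=W_t$, and use (11) with $K'=K$. For $\varphi\in\mathcal P_k$ and $\psi\in\mathcal P_{k+2}$,
$$
m|\langle Z\varphi,\psi\rangle|\le C\big\{k^2D\cdot kK+\sqrt D\sqrt{mkK}\big\}\|\varphi\|\|\psi\|.
$$
This proves (ii). ∎

For deterministic $\Delta$, put $R(\Delta)=E\|A(U_t)\Delta\|^2$. Let $S=m^{-1}\sum_{T_1}A_t^*A_t$, and define $\bar S$ likewise from $\bar A_t$.

**Lemma B.2.** *Let $w$ and $\bar w$ be random elements of $\Theta_I$ with $\bar w\in\mathcal P_2$, $\|w\|_{L^4}\le Cn^{3/2}$ and $\|w-\bar w\|_{L^2}\le Cn^{-9}$. Then $\Delta=(S+\lambda)^{-1}w$ satisfies*
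$$
E\{R(\Delta)+\lambda\|\Delta\|^2\}\le C\,E\|\Gamma^{-1/2}\bar w\|^2+Cn^{-2}.
$$

*Proof.* Put $\bar\Delta=(\bar S+\lambda)^{-1}\bar w$. The resolvent identity and (9) give
$$
\|\Delta-\bar\Delta\|_{L^2}\le\lambda^{-1}\|w-\bar w\|_{L^2}+\lambda^{-2}\|S-\bar S\|_{L^4}\|w\|_{L^4}\le Cn^{-7/2}.
$$
On $\Theta_I$, the quadratic form $R(x)+\lambda\|x\|^2$ is at most $2n^2\|x\|^2$. By (9), it is also at most $C\|\Gamma^{1/2}x\|^2$. It thus remains to bound
$$\Gamma^{1/2}\bar\Delta=(\mathrm{Id}+Z)^{-1}\eta,\qquad\text{where }\eta=\Gamma^{-1/2}\bar w.$$

We always have $\mathrm{Id}+Z\succeq\lambda\Gamma^{-1}\succeq(2n^5)^{-1}\mathrm{Id}$. Take $J=\lceil\log_2(2n^5)\rceil$ and write
$$
(\mathrm{Id}+Z)^{-1}\eta=\sum_{j=0}^{J-1}(-Z)^j\eta+(\mathrm{Id}+Z)^{-1}(-Z)^J\eta .
$$
For large $C_0$, Lemma B.1(ii) gives $\|Z^j\eta\|_{L^2}\le2^{-j}\|\eta\|_{L^2}$ for all $j\le J$. The right side therefore has $L^2$ norm at most $3\|\eta\|_{L^2}$. ∎

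### C. Proofs of Theorems 3.2 and 3.4

*Proof of Theorem 3.2.* Write $\Delta_I=\hat\theta_I-\theta$.

**Step 1: the true pattern.** Use Section B with $I=I_0$. We have $\Delta_{I_0}=(S+\lambda)^{-1}w$, where $w=m^{-1}\sum_{T_1}A_t^*\varepsilon_t-\lambda\theta$. Define $\bar w$ by replacing $A_t$ with $\bar A_t$. Since $\sigma^2\le n$, the hypotheses of Lemma B.2 follow from (8) and (9).

The terms $X_t^*\varepsilon_t$ are martingale differences. By independence and (10), $E\|X_t^*\varepsilon_t\|^2=\sum_aE\|B_a^*\varepsilon_t\|^2\le CD_0\sigma^2$. Also, $\|\lambda\Gamma^{-1/2}\theta\|^2\le\lambda\|\theta\|^2\le n^{-2}$. Thus
$$
E\,R(\Delta_{I_0})\le CD_0\sigma^2/n+Cn^{-2}. \tag{13}
$$

**Step 2: the validation error.** This step is the standard penalized selection argument; see Massart (2007). For $t\in T_2$, put $f_t^I=A(U_t)\Delta_I$. This vector is determined by the variables before time $t$. Let
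$$
N_I=2\sum_{T_2}\langle\varepsilon_t,f_t^I\rangle-\frac12\sum_{T_2}\|f_t^I\|^2-4\nu^2\log\frac1{\pi_I}.
$$
By C1, $Ee^{\langle\varepsilon_t,f\rangle}\le e^{\nu^2\|f\|^2/2}$ for deterministic $f$. Successive conditioning gives $Ee^{N_I/(4\nu^2)}\le\pi_I$. Summing over $I$ and applying Jensen's inequality, we get $EN_{\hat I}\le0$.

Up to a term that does not depend on $I$, the criterion in (3) equals $\frac12\sum_{T_2}\|f^I_t\|^2-N_I$. Comparing $\hat I$ with $I_0$ yields
$$
\frac12E\sum_{T_2}\|f_t^{\hat I}\|^2\le E\sum_{T_2}\|f_t^{I_0}\|^2+4\nu^2\log\frac1{\pi_{I_0}}. \tag{14}
$$

**Step 3: from validation to forecasting.** Comparison with zero in (2) gives $\lambda\|\hat\theta_I\|^2\le m^{-1}\sum_{T_1}\|Y_t\|^2$. Hence $\Xi=\max_I\|\Delta_I\|^2$ satisfies $\|\Xi\|_{L^2}\le Cn^4$. By C3 and (8), for every $t$,
$$
E\max_I\|A(U_t-U_t^K)\Delta_I\|^2\le Cn^{-20}. \tag{15}
$$

Put $R^K(\Delta)=E\|A(U_t^K)\Delta\|^2$, so that $R^K\le R$. Because $K\le m$, the family $(U_t^K)_{t\in T_2}$ is independent of the training data, and $U_{n+1}^K$ is independent of $\Delta_{\hat I}$. By (15),
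$$
\mathcal E(\hat Y)\le2E\,R^K(\Delta_{\hat I})+Cn^{-2},\qquad E\|f_t^{I_0}\|^2\le2E\,R(\Delta_{I_0})+Cn^{-2}. \tag{16}
$$

Condition on the training data, and fix $I$ with $R^K(\Delta_I)>0$. The nonnegative variables $G_t=\|A(U_t^K)\Delta_I\|^2/R^K(\Delta_I)$ have mean one and, by (8), second moment at most $C$. They are independent within each residue class modulo $K$. Hölder's inequality over these classes, a device in the manner of Hoeffding (1963), gives
$$
E\exp\Big(-\frac xK\sum_{T_2}G_t\Big)\le(Ee^{-xG_t})^{m/K}\le\exp\Big\{\frac mK(-x+Cx^2)\Big\},\qquad x>0.
$$
Taking $x$ to be a small constant shows that $P(\sum_{T_2}G_t<m/2)\le e^{-cm/K}$.

Consequently, outside an event of conditional probability at most $|\mathcal L|e^{-cm/K}\le n^{-10}$,
$$
R^K(\Delta_I)\le\frac2m\sum_{T_2}\|A(U_t^K)\Delta_I\|^2\qquad\text{for all }I\in\mathcal L .
$$
On the exceptional event we use $R^K(\Delta_{\hat I})\le2n^2\Xi$, which contributes at most $Cn^{-4}$ to the expectation. With (15), we obtain
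$$
E\,R^K(\Delta_{\hat I})\le\frac4mE\sum_{T_2}\|f_t^{\hat I}\|^2+Cn^{-2}.
$$
Combining this with (13), (14) and (16) proves the theorem. ∎

*Proof of Theorem 3.4.* Let $\theta_\lambda$ attain the minimum in the statement, and put $\rho_t=Y_t-A_t\theta_\lambda$. The first order condition is $EA_t^*\rho_t=\lambda\theta_\lambda$. Comparison with zero gives $E\|\rho_t\|^2\le n$ and $\|\theta_\lambda\|\le n^2$. Hence
$$\Delta:=\hat\theta_I-\theta_\lambda=(S+\lambda)^{-1}w,\qquad w=\frac1m\sum_{T_1}(A_t^*\rho_t-EA_t^*\rho_t).$$

Define $\bar w$ in the same way from $\bar A_t$ and $\bar\rho_t=E(\rho_t\mid\xi_t,\dots,\xi_{t-K})$. Condition C3, applied to $U_t$ and $U_{t+1}$, gives $\|\rho_t-\bar\rho_t\|_{L^4}\le Cn^{-10}$. With (9), this verifies the hypotheses of Lemma B.2.

Summands of $\bar w$ that are more than $K$ steps apart are independent, and $\bar\rho_t\in\mathcal P_1$. By Lemma B.1(i),
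$$
E\|\Gamma^{-1/2}\bar w\|^2\le\frac{2K+1}{m}E\|X_t^*\bar\rho_t\|^2\le\frac{CKD}{n}\mathrm{MSE}(\theta_\lambda).
$$
The theorem follows from Lemma B.2 and the identity
$$
\mathrm{MSE}(\hat\theta_I)+\lambda\|\hat\theta_I\|^2=\mathrm{MSE}(\theta_\lambda)+\lambda\|\theta_\lambda\|^2+R(\Delta)+\lambda\|\Delta\|^2.\qquad∎
$$

### D. Proofs of Theorems 3.3 and 3.5

**Upper bound in Theorem 3.3.** Specify a pattern by choosing $q'$ lags, $g'$ groups, and $s'$ covariates within those groups. Give each such choice the weight
$$
\pi=2^{-q'-g'-s'-3}\Big\{\binom p{q'}\binom M{g'}\binom{g'b}{s'}\Big\}^{-1}.
$$
These weights sum to at most one. Let $\mathcal L$ list the choices with $\log(1/\pi)\le n/(2C_0K)$, allowing a pattern to appear more than once. Then $\log|\mathcal L|\le n/(2C_0K)$, and every listed pattern has at most $n$ elements.

Each parameter in $\mathcal C$ is covered by a choice of sizes $(q,g,s)$. Since $p\le n$, this choice has $\log(1/\pi)\le Cr_n$. Also, $D\le2r_n$. For large $C_1$, the choice is listed and Theorem 3.2 applies with $\nu=\varsigma$. The upper bound follows.

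**The lower bound $q\log n/n$.** The construction hides about $\log n$ parameters of each kernel at the left end of the response curve.

Put $L=\lfloor\frac14\log_{16}n\rfloor$ and $h=1/(2L+1)$. Fix a smooth probability density $\chi_\ast$ supported in $[0,1/2]$, and let
$$\chi=h^{-1}\chi_\ast(\cdot/h),\qquad\phi=\chi/\|\chi\|,\qquad\psi=\chi*\phi.$$
Then $\psi$ is supported in $[0,h]$, and its norm $\|\psi\|\in(0,1]$ does not depend on $h$. For $1\le i,k\le L$ and $0\le r<L$, define
$$
\phi_i=\phi(\cdot-(L+i)h),\qquad\chi_k=\chi(\cdot+(L+k)h),\qquad\psi_r=\psi(\cdot-rh).
$$
The functions $\phi_i$ and $\psi_r$ have essentially disjoint supports in $[0,1]$. On $[0,1]$ we have $\chi_k*\psi_r=0$, while $\chi_k*\phi_i$ equals $\psi_{i-k}$ if $i\ge k$ and vanishes otherwise.

Let all $x_{ti}$ and $e_{tr}$ be independent standard normal variables. Take $z_t=0$, $\gamma=0$, $\beta_j=0$ for $j>q$, and
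$$
\varepsilon_t=\sum_{i=1}^L4^{-i}x_{ti}\phi_i+\sum_{r=0}^{L-1}2^{-r-1}e_{tr}\psi_r,\qquad\beta_j=\sum_{k=1}^L4^ka_{jk}\chi_k\quad(j\le q),
$$
where $|a_{jk}|\le n^{-1/2}$. Then $\sigma^2\le1$. The $l$th derivative of $\beta_j$ is bounded by a constant depending on $l$ times $L^{l+1}n^{-3/8}$, which tends to zero.

A stationary solution of (1) is $Y_t=\sum_i4^{-i}x_{ti}\phi_i+\sum_ry_{tr}\psi_r$, where
$$
y_{tr}=4^{-r}\sum_{j,k}a_{jk}\,x_{t-j,k+r}+2^{-r-1}e_{tr} \tag{17}
$$
and $x_{ti}=0$ for $i>L$. This process satisfies C1 and C2. It has $U_t=U_t^K$ because $K\ge2p$, so it belongs to $\mathcal C$.

Reveal all the variables $x_{ti}$ to the forecaster. Given them, (17) for $1-p\le t\le n$ is a Gaussian linear model in $a$. Denote its information matrix by $\mathcal I$. The coefficient of $\psi_0$ in $A(U_{n+1})\theta$ is $v'a$, where $v_{jk}=x_{n+1-j,k}$. We have
$$
v'\mathcal Iv=\sum_{t=1-p}^n\sum_{r=0}^{L-1}4^{1-r}\Big(\sum_{j,k}x_{n+1-j,k}\,x_{t-j,k+r}\Big)^2.
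$$
For fixed $t\le n$ and $r$, each nonzero product involves two distinct variables, and the later of the two determines $(j,k)$. These products are therefore orthonormal. Since $p\le n$, it follows that $Ev'\mathcal Iv\le11nqL$.

Give the $a_{jk}$ independent priors with density proportional to $\cos^2(\pi\sqrt n\,a/2)$ on $[-n^{-1/2},n^{-1/2}]$. Each prior has Fisher information $\pi^2n$. The van Trees inequality (Gill and Levit 1995) states that, given the $x_{ti}$, every estimator of $v'a$ has Bayes squared error at least $|v|^4/(v'\mathcal Iv+\pi^2n|v|^2)$. By Cauchy–Schwarz, every forecast thus satisfies
$$
\sup_{\mathcal C}\mathcal E(\hat Y)\ge\|\psi\|^2\frac{(E|v|^2)^2}{E(v'\mathcal Iv+\pi^2n|v|^2)}\ge\frac{cqL}{n}. \tag{18}
$$

**The selection terms.** Take $\beta=0$, and let the $z_t$ be IID $N(0,\mathrm{Id})$. Let each $\gamma_\ell$ be a constant curve $a_\ell$, and let $\varepsilon_t$ be a constant curve with an independent standard normal value. The data contain at most $2n$ observations of a Gaussian linear regression, together with the independent vector $z_n$. Projecting a forecast onto the linear functions of $z_n$ gives an estimator $\hat a$ with $E|\hat a-a|^2\le\mathcal E(\hat Y)$.

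We now use the standard sparse packing argument (Raskutti et al. 2011). For $1\le k\le P$, there is a set of $k$-sparse vectors in $\{0,\pm1\}^P$ whose log-cardinality is at least $ck\log(eP/k)$ and whose pairwise squared distances lie in $[ck,4k]$. Scale this set by a small multiple of $\{\log(eP/k)/n\}^{1/2}$. The Kullback–Leibler divergences are at most $n|a-a'|^2$. Fano's inequality, or the two-point bound when the cardinality is bounded, gives risk at least $ck\log(eP/k)/n$.

Apply this twice. First take $(k,P)=(s,gb)$, using the covariates in $g$ fixed groups. Then take $(k,P)=(g,M)$, using one covariate from each group. Both subfamilies lie in $\mathcal C$, because $g\le s$ and $r_n\le n$. The largest of these two bounds and (18) is at least $cr_n/n$. This proves Theorem 3.3. ∎

*Proof of Theorem 3.5.* Take $L=\lfloor cn^{1/4}\rfloor$ and $h=1/(2L+1)$, and replace $\chi,\phi,\psi$ by their tensor squares. For $1\le i\le L$, put $o_i=h(L+i,\,2L+1-i)$, $\phi_i=\phi(\cdot-o_i)$ and $\chi_i=\chi(\cdot+o_i)$.

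The function $\chi_k*\phi_i$ is $\psi$ shifted by $h(i-k,k-i)$, so it vanishes on the square unless $i=k$. Also, $\chi_k*\psi$ vanishes on the square. Set
$$
\varepsilon_t=(2L)^{-1/2}\sum_ix_{ti}\phi_i+2^{-1/2}e_t\psi,\qquad\beta=(2L)^{1/2}\sum_ka_k\chi_k,\qquad|a_k|\le n^{-1/2},
$$
with independent standard normal $x_{ti}$ and $e_t$. Then $\sigma^2\le1$, and $\|\beta\|^2\le CL^4/n\le1/4$ for small $c$.

The process $Y_t=\varepsilon_t+(\sum_ka_kx_{t-1,k})\psi$ is a stationary solution that satisfies C1–C3 with $K=2$. The argument leading to (18) applies with a single response coordinate and gives the lower bound $cL/n$, which is of order $n^{-3/4}$. ∎
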